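\documentclass[journal,10pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\def\F{\mathbb{F}}
\def\K{\mathbb{K}}
\def\bP{\mathbb{P}}
\def\bE{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cU{\mathcal{U}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\vx{\mathbf{x}}
\def\vy{\mathbf{y}}
\def\vt{\mathbf{t}}
\def\vv{\mathbf{v}}
\def\poly{\mathrm{poly}}

\begin{document}
\title{Explicit Identification Codes with the Optimal False-Alarm Exponent over Discrete Memoryless and Permutation Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ahlswede and Dueck showed that, when missed detections must be exponentially rare, the rate $R$ and the false-alarm exponent $E_2$ of identification over a discrete memoryless channel (DMC) of capacity $C$ trade off along the line $R+2E_2=C$. Their codes are found by a search among doubly exponentially many objects. We give explicit codes for every DMC and all $R,E_2>0$ with $R+2E_2<C$. The encoder and the decoder read the message once, in nearly linear time, with memory polynomial in the block length. The missed-detection exponent of these codes is positive but not optimized. For DMCs that are symmetric under the translations of a finite field, we give polynomial-time codes that also match the missed-detection exponent of Ahlswede and Dueck. Finally, we consider the $q$-ary uniform permutation channel with error probabilities $n^{-\mu}$, where $0<\mu<(q-1)/2$. We show that the longest identifiable messages have $n^{q-1-2\mu+o(1)}$ bits and that explicit codes attain this. For a noisy permutation channel with a strictly positive rational transition matrix of rank $r\ge2$, the same holds with $(r-1)/2$ in place of $q-1$. All the constructions use a chain of tags in which the randomness spent on each tag also selects the fingerprints checked by the later tags.
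\end{abstract}

\section{Introduction}

A decoder for reliable communication must recover the message. A decoder for identification holds one message of its own and must only decide whether that message was sent. Ahlswede and Dueck~\cite{AD} proved that, with a stochastic encoder, $n$ uses of a DMC suffice to identify messages of $2^{nR}$ bits for any $R$ below the Shannon capacity $C$. They also studied how fast the errors can decay. Call $(R,E_1,E_2)$ achievable if rate $R$ can be approached with missed-detection (type-I) and false-alarm (type-II) probabilities at most $2^{-nE_1+o(n)}$ and $2^{-nE_2+o(n)}$.

\begin{proposition}[{\cite[Theorem 2]{AD}}]\label{prop:AD}
Let $W$ be a DMC of capacity $C$, and let $R,E_2>0$.
\begin{enumerate}[(a)]
\item If $I(P,W)>R+2E_2$ for an input distribution $P$, then $(R,E_1,E_2)$ is achievable with
$E_1=\min_{V:\,I(P,V)\le R+2E_2}D(V\|W|P)$.
\item If $E_1>0$ and $R+2E_2>C$, then $(R,E_1,E_2)$ is not achievable.
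\end{enumerate}
\end{proposition}

Sarkar and Dey~\cite{SD1} studied identification over the $q$-ary uniform permutation channel, which preserves only the type of its input. They showed that $o(n^{q-1})$ message bits can be identified with vanishing error. Their soft converse rules out $\Omega(n^{q-1})$ bits when the errors decay as $n^{-\mu}$. Their work suggests two questions. The first is how many bits can be identified under such a power law. The second is whether the codes can be used efficiently. On this channel the messages have polynomial length, so one would like to encode in polynomial time. The codes of~\cite{SD1}, however, rest on the greedy set systems of~\cite{AD}, which take exponential time to build.

Both questions lead to Proposition~\ref{prop:AD}. The permutation channel is a noiseless channel with $N=\Theta(n^{q-1})$ inputs, and a power law in $n$ is an exponential law in $\log N$. On such a channel, the line $R+2E_2=C$ says that about $\lambda^2N$ bits can be identified with false-alarm probability $\lambda$. To our knowledge, no published explicit identification code approaches this line away from its end points. There are two obstacles.

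The first is already present without noise. The usual construction, due to Verd\'u and Wei~\cite{VW}, sends a random position of a concatenated Reed--Solomon codeword together with the symbol at that position, called the tag. For a $k$-bit message, the outer position, the inner position and the tag take about $k/\lambda$, $1/\lambda$ and $1/\lambda$ values. This gives $R+3E_2<C$. A single Reed--Solomon layer gives $2R+2E_2<C$.

The second obstacle is noise. When a noiseless identification code is combined with a transmission code, the usual bound on the false-alarm probability includes the decoding error probability~\cite{MK,GKSS}. On a binary symmetric channel, for example, the exponent of that term tends to zero near capacity. So even an optimal noiseless code does not give the line $R+2E_2=C$ by this argument. False alarms must be made exponentially rarer than decoding errors, for each of doubly exponentially many pairs of messages.

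We overcome both obstacles. Theorem~\ref{thm:dmc} gives explicit one-pass codes for every DMC and all $R,E_2>0$ with $R+2E_2<C$, with some $E_1>0$. Theorem~\ref{thm:sym} gives explicit codes with the type-I exponent of Proposition~\ref{prop:AD}(a) as well, for translation-symmetric DMCs. Theorem~\ref{thm:perm} answers the two questions above, up to a factor $n^{o(1)}$ in the message length. It covers noiseless permutation channels and noisy ones with a strictly positive rational transition matrix.

We briefly describe other related work. Further constructions of identification codes appear in~\cite{KY,GKSS,SFD}. Optimality in this literature refers to the corner $R\to C$ with vanishing errors. Error exponents for noiseless identification are studied in~\cite{BY}. In communication complexity, the noiseless problem is private-coin equality testing. There, $\log(k/\lambda^2)+O(1)$ bits suffice by a random construction~\cite{MdW}, and this is nearly optimal by a rank bound of Alon~\cite{Alon}. The closest explicit results concern binary balanced codes. Ta-Shma~\cite{TS} constructed $\lambda$-balanced codes of length $k/\lambda^{2+o(1)}$ using expander walks; see also~\cite{BT,HMZ}. Using such a code to choose a tag with $1/\lambda$ values again gives $R+3E_2<C$. Communication over noisy permutation channels is studied in~\cite{Makur,TP}, and identification over them in~\cite{SD2}.

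Our proofs use several known tools: polynomial fingerprints, concatenated codes~\cite{Forney}, the manipulation-detection polynomial of Cramer et al.~\cite{CDFPW}, Gallager's function $E_0$~\cite{Gallager}, and Alon's bound. The new ingredients are the chain in Lemma~\ref{lem:chain} and its use with a decoder that may receive the encoder's randomness incorrectly.

Sec.~\ref{sec:problem} gives the definitions and Sec.~\ref{sec:results} the main results. Sec.~\ref{sec:chain} analyzes the chain, and Sec.~\ref{sec:sets} builds a set system from it. The three theorems are proved in Secs.~\ref{sec:dmc}--\ref{sec:perm}. Sec.~\ref{sec:conclusion} concludes.

\section{Problem Statement}\label{sec:problem}

Logarithms are to base $2$, and $[m]:=\{1,\ldots,m\}$. Messages are strings $a\in\{0,1\}^k$, so there are $M=2^k$ of them.

\begin{definition}
Consider a channel $P$ from $\cX^n$ to $\cY^n$. An $(n,M,\lambda_1,\lambda_2)$ identification (ID) code consists of $M$ pairs $(Q_a,\cD_a)$, where $Q_a$ is a distribution on $\cX^n$ and $\cD_a\subseteq\cY^n$, such that for all $a\ne a'$,
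\begin{align*}
\lambda_{a\not\to a}:=\sum_{\vx}Q_a(\vx)P(\cD_a^c|\vx)\le\lambda_1,\qquad
\lambda_{a\to a'}:=\sum_{\vx}Q_a(\vx)P(\cD_{a'}|\vx)\le\lambda_2 .
\end{align*}
\end{definition}

\begin{definition}
A sequence of ID codes is \emph{explicit} if there are two algorithms running in time $\poly(n,k)$. Given $n$, $k$, $a$ and private uniform random symbols, the first samples from $Q_a$. Given $n$, $k$, $a$ and $\vy$, the second deterministically decides whether $\vy\in\cD_a$. The algorithms may depend on the channel and on fixed parameters such as $R$, but not on $n$. The sequence is \emph{one-pass} if both algorithms read the bits of $a$ once, in order, using time $k\cdot\poly(n)$ and memory $\poly(n)$.
\end{definition}

There is no shared randomness and no feedback. All preprocessing is counted in the running time.

\subsection{Memoryless channels}
A DMC $W$ has finite alphabets and acts as $W^n(\vy|\vx)=\prod_iW(y_i|x_i)$. We call $W$ \emph{translation-symmetric} if $\cX$ is a finite field $\F_q$ whose additive group acts on $\cY$ so that
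\[
W(z\cdot y\,|\,x+z)=W(y|x)\quad\text{for all }x,z\in\F_q,\ y\in\cY .
\]
Examples are additive-noise and erasure channels over $\F_q$, and all binary-input output-symmetric DMCs. For such a channel, the sphere-packing exponent is
\[
E_{\rm sp}(R):=\sup_{\rho\ge0}\,[E_0(\rho)-\rho R],\qquad
E_0(\rho):=-\log\sum_y\Big(\frac1q\sum_xW(y|x)^{\frac1{1+\rho}}\Big)^{1+\rho}.
\]

\subsection{Permutation channels}
For an integer $q\ge2$, the uniform permutation channel $\Pi^q$ applies a uniformly random permutation to the coordinates of a vector in $[q]^n$. The noisy permutation channel $\Pi^W$ passes the vector through a DMC $W$ and then permutes it in the same way.

\section{Main results}\label{sec:results}

\begin{theorem}[Identification over a DMC]\label{thm:dmc}
Let $W$ be any DMC, with capacity $C$, and let $R,E_2>0$ satisfy $R+2E_2<C$. There are $E_1>0$ and an explicit one-pass sequence of
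\[
\big(n,\ 2^{\lceil2^{nR}\rceil},\ 2^{-nE_1},\ 2^{-nE_2}\big)
\]
ID codes for $W$, one for each sufficiently large $n$.
\end{theorem}

By Proposition~\ref{prop:AD}(b), no codes with $E_1>0$ exist when $R+2E_2>C$, whatever their complexity.

We outline the proof, which is given in Sec.~\ref{sec:dmc}. The encoder first sends about $nR$ random bits. It then runs $m$ short rounds. In each round it evaluates the message polynomial at the point formed by \emph{all the random bits sent so far}. It identifies this point and the resulting value with a small ID code that uses fresh random bits. Those bits serve twice: they randomize the current test, and they enlarge the set of evaluation points for all later rounds. This removes one of the three factors $1/\lambda$ in the usual construction. Including the evaluation point in each test handles the noise. A decoder that has received the wrong random bits is then testing for the wrong short message, and is likely to reject.

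\begin{theorem}[All three exponents over a symmetric DMC]\label{thm:sym}
Let $W$ be a translation-symmetric DMC, and let $R,E_1,E_2>0$ satisfy $E_1<E_{\rm sp}(R+2E_2)$. There is an explicit sequence of $(n,2^{\lceil2^{nR}\rceil},2^{-nE_1},2^{-nE_2})$ ID codes for $W$, one for each sufficiently large $n$.
\end{theorem}

The exponent in Proposition~\ref{prop:AD}(a), maximized over $P$, is the sphere-packing exponent at rate $R+2E_2$ in its divergence form~\cite{CK}. So for these channels Theorem~\ref{thm:sym} covers the interior of the whole region given by that proposition. We do not claim that these codes are one-pass.

\begin{theorem}[Identification over permutation channels]\label{thm:perm}
Consider either $\Pi^q$, with $\kappa:=q-1$, or $\Pi^W$ for a strictly positive rational matrix $W$ of rank $r\ge2$, with $\kappa:=(r-1)/2$.
\begin{enumerate}[(i)]
\item Achievability: For $0<\mu<\kappa/2$ and all large $n$, there are explicit $(n,M,n^{-\mu},n^{-\mu})$ ID codes with
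$\log M\ge n^{\kappa-2\mu-o(1)}$. For $\Pi^q$ their type-I error probability is zero.
\item Converse: For fixed $\mu>0$ and $\lambda_1<1$, every sequence of $(n,M,\lambda_1,n^{-\mu})$ ID codes satisfies
$\log M=O\big((1+n^{\kappa-2\mu})\log n\big)$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\Pi^q$, part (ii) is a direct application of Alon's bound, and it strengthens the soft converse of~\cite{SD1} by a polynomial factor. Non-explicit codes as in part (i) follow from the random constructions in~\cite{AD,MdW}. For $\Pi^W$, the bound in part (ii) depends on the rank of $W$. The converse of~\cite{SD2} depends on the alphabet size instead, but it needs no assumption on how the errors decay.
\end{remark}

\section{Chained Tags}\label{sec:chain}

Let $\F$ be a finite field and let $\K$ be an extension of degree $d$, identified with $\F^d$. A string $u$ over $\F$ of length at most $d$ is padded with zeros and regarded as an element of $\K$. For a message $a\in\{0,1\}^k$, define
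\begin{equation}\label{eq:label}
f_a(u):=\sum_{i=1}^ka_iu^{i-1}\in\K,\qquad \Lambda_a(u):=(u,f_a(u))\in\F^{2d}.
\end{equation}
We call $\Lambda_a(u)$ the \emph{label} of $a$ at $u$.

In fixed characteristic, these fields can be constructed deterministically in time $\poly(d,\log|\F|)$~\cite{Shoup}. The labels at several given points can be computed in one pass over $a$, by keeping a power of $u$ and a partial sum for each point $u$.

In the next lemma, $S_j$ is the encoder's randomness in round $j$, which we call a seed. The string $\hat U_j$ is the decoder's estimate of the seeds so far, $\cH_j$ is the history, and $\cA_j$ is the event that the test in round $j$ is passed. Nothing is assumed about the accuracy of $\hat U_j$.

\begin{lemma}\label{lem:chain}
Let $a\ne a'$ and $\beta>0$. Let $S_0,\ldots,S_m$ be independent uniform strings over $\F$ of fixed lengths, with total length at most $d$. Suppose that $S_0$ takes at least $k/\beta$ values and that every other $S_j$ takes at least $1/\beta$ values. Put $U_j:=(S_0,\ldots,S_j)$.

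Let $\cH_0\subseteq\cdots\subseteq\cH_m$ be $\sigma$-algebras such that $U_j$ and a string $\hat U_j$ of the same length are $\cH_j$-measurable. For $j\in[m]$, let $\cA_j\in\cH_j$ satisfy
\begin{equation}\label{eq:round}
\bP(\cA_j\,|\,\cH_{j-1})\le\beta\quad\text{whenever}\quad\Lambda_a(U_{j-1})\ne\Lambda_{a'}(\hat U_{j-1}).
\end{equation}
Then $\bP(\cA_1\cap\cdots\cap\cA_m)\le(m+1)\beta^m$.
\end{lemma}

\begin{IEEEproof}
Let $\cC_j\in\cH_{j-1}$ be the event that the two labels in \eqref{eq:round} are equal. On $\cC_j$ we have $\hat U_{j-1}=U_{j-1}$, and this point is a root of $f_a-f_{a'}$. That polynomial is nonzero and has fewer than $k$ roots. The point $U_{j-1}$ is uniform on at least $k\beta^{-j}$ elements of $\K$. Hence $\bP(\cC_j)\le\beta^j$.

Put $p_j:=\bP(\cA_1\cap\cdots\cap\cA_j)$ and $p_0:=1$. The event $\cA_1\cap\cdots\cap\cA_{j-1}\cap\cC_j^c$ lies in $\cH_{j-1}$, so \eqref{eq:round} gives
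\[
p_j\le\bP(\cC_j)+\beta\,\bP(\cA_1\cap\cdots\cap\cA_{j-1}\cap\cC_j^c)\le\beta^j+\beta p_{j-1}.
\]
By induction, $p_j\le(j+1)\beta^j$.
\end{IEEEproof}

\section{Set Systems Separated Under All Shifts}\label{sec:sets}

The following proposition replaces the greedy set systems used in~\cite{AD,SD1}. It is needed for Theorems~\ref{thm:sym} and~\ref{thm:perm}.

\begin{proposition}\label{prop:sets}
For each prime power $q$ there is a constant $c$ with the following property. Let $\nu\ge2$, $N=q^\nu$ and $k\ge1$. There are nonempty sets $\cU_a\subseteq\F_q^\nu$, $a\in\{0,1\}^k$, of equal size, such that
\begin{equation}\label{eq:sets}
\frac{|(\cU_a+z)\cap\cU_{a'}|}{|\cU_a|}\le 2^{c\sqrt{\nu\log\nu}}\sqrt{\frac kN}
\qquad\text{for all }a\ne a',\ z\in\F_q^\nu .
\end{equation}
Sampling uniformly from $\cU_a$ and testing membership in $\cU_a$ take time $k\cdot\poly(\nu)$.
\end{proposition}

\begin{IEEEproof}
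Put $h:=\lceil\sqrt{\nu\log\nu}\rceil$, $J:=\lfloor\nu/h\rfloor$ and $F:=q^h$, and let $\F$ be the field of size $F$. Let $m_0$ be the least integer with $F^{m_0-1}\ge k$, and put $m:=\lfloor(J-m_0)/2\rfloor$. We have $F^{J+1}\ge N$, $F^{m_0}\le kF^2$ and $2m\ge J-m_0-1$. Therefore
\begin{equation}\label{eq:Fm}
F^{-m}\le F^2\sqrt{k/N}.
\end{equation}
Choose $c$ so that $F^2(2J+2)^{J+1}\le2^{c\sqrt{\nu\log\nu}}$ for all $\nu\ge2$. If $m\le0$, the right side of \eqref{eq:sets} is at least $1$, and we take $\cU_a=\{0\}$. So assume $m\ge1$.

Use the labels \eqref{eq:label} with $d=J$. Choose $e\in\{2J+2,2J+3\}$ not divisible by the characteristic. As in~\cite{CDFPW}, define
\[
g_w(s):=s^e+\sum_{i=1}^{2J}w_is^i,\qquad w\in\F^{2J}.
\]
For $w\ne w'$ and any $\sigma,\tau\in\F$, the polynomial
\begin{equation}\label{eq:amd}
g_{w'}(s+\sigma)-g_w(s)-\tau
\end{equation}
has degree at most $2J+2$ and is nonzero. Indeed, if $\sigma\neq0$, its coefficient of $s^{e-1}$ is $e\sigma\ne0$. If $\sigma=0$, its coefficient of $s^i$ is $w'_i-w_i$ for $i\in[2J]$.

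Let $\cU_a$ consist of all vectors $(s_0,s_1,\ldots,s_m,t_1,\ldots,t_m)$ with $s_0\in\F^{m_0}$, $s_1,\ldots,s_m\in\F$, and
\[
t_j=g_{\Lambda_a(s_0,\ldots,s_{j-1})}(s_j),\qquad j\in[m].
\]
Since $(m_0+2m)h\le\nu$, padding with zeros places $\cU_a$ in $\F_q^\nu$. Its size is $F^{m_0+m}$. Sampling and membership testing each require $m$ labels and $m$ evaluations of $g$, which gives the stated running time.

If $z$ is nonzero in a padded coordinate, the intersection in \eqref{eq:sets} is empty. Otherwise write $z=(\sigma_0,\ldots,\sigma_m,\tau_1,\ldots,\tau_m)$. Draw a uniform element of $\cU_a$, with seeds $S_0,\ldots,S_m$. Let $\cH_j$ be generated by $U_j$, and put $\hat U_j:=U_j+(\sigma_0,\ldots,\sigma_j)$. The shifted element lies in $\cU_{a'}$ exactly when all the events
\[
\cA_j:=\big\{g_{\Lambda_{a'}(\hat U_{j-1})}(S_j+\sigma_j)=g_{\Lambda_a(U_{j-1})}(S_j)+\tau_j\big\}
\]
occur. Counting the roots of \eqref{eq:amd} gives \eqref{eq:round} with $\beta=(2J+2)/F$. The conditions on the seeds hold because $F\ge1/\beta$ and $F^{m_0}\ge kF$. By Lemma~\ref{lem:chain}, the left side of \eqref{eq:sets} is at most
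\[
(m+1)(2J+2)^mF^{-m}\le(2J+2)^{J+1}F^{-m}.
\]
Now apply \eqref{eq:Fm}.
\end{IEEEproof}

\section{Proof Of Theorem~\ref{thm:dmc}}\label{sec:dmc}

On a general DMC, decoding errors need not act as shifts independent of the input. So we do not use Proposition~\ref{prop:sets}. We run the chain directly over the channel.

\subsection{Component codes}

We first build an inner code whose size will not depend on $n$.

\begin{lemma}\label{lem:inner}
Let $0<\gamma<C/2$ and $\eta>0$. Let $b$ be sufficiently large, put $h=\lceil\gamma b\rceil$, and let $\F$ be the field of size $F=2^h$. There is a transmission code of length $b$ for $W$, with message set $\F^2$, decoder outputs in $\F^2\cup\{\bot\}$, and maximum error probability at most $\eta$, with the following property.

For every nonempty finite set $\Sigma$ there is a map $g:\Sigma\times\F\to\F$, with graphs $\Gamma_\omega:=\{(s,g(\omega,s)):s\in\F\}$, such that if $\omega\ne\omega'$ and a uniform element of $\Gamma_\omega$ is sent, the decoder output lies in $\Gamma_{\omega'}$ with probability at most
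\[
\theta:=\frac{2\log|\Sigma|+3}{F}.
\]
\end{lemma}

\begin{IEEEproof}
Since $2\gamma<C$, the channel coding theorem gives a code with $2F^2$ messages and maximum error probability at most $\eta$. Let $V(u'|u)$ be the probability of decoding $u'$ when $u$ is sent. The column sums $\sum_uV(u'|u)$ have average $1$, so at least $F^2$ of them are at most $2$. Keep $F^2$ such messages and index them by $\F^2$. The decoder outputs $\bot$ in place of any other message.

Choose all values of $g$ independently and uniformly. Fix $\omega\ne\omega'$ and condition on $g(\omega',\cdot)$. The probability to be bounded is $Z/F$, where
\[
Z:=\sum_{s\in\F}V\big(\Gamma_{\omega'}\,\big|\,(s,g(\omega,s))\big).
\]
The terms are independent and lie in $[0,1]$, and
\[
\bE Z=\frac1F\sum_{u'\in\Gamma_{\omega'}}\sum_{u\in\F^2}V(u'|u)\le2 .
\]
Since $2^x\le1+x$ on $[0,1]$, we have $\bE\,2^Z\le\exp(\bE Z)<8$. By Markov's inequality, $\bP(Z>2\log|\Sigma|+3)<|\Sigma|^{-2}$. A union bound over the ordered pairs $(\omega,\omega')$ completes the proof.
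\end{IEEEproof}

The bound $\theta$ contains no term in $\eta$. This is what allows false alarms to be much rarer than decoding errors.

We also need two standard outer codes.

\begin{lemma}\label{lem:outer}
For every $\epsilon\in(0,1)$ there are a finite alphabet $\Sigma_0$ and a number $\eta\in(0,\epsilon/4]$ such that, for all large $\ell$ and $\ell':=\ell+\lceil\epsilon\ell\rceil$, the following exist and can be computed in time $\poly(\ell)$:
\begin{enumerate}[(a)]
\item a map $\{0,1\}^\ell\to\Sigma_0^\ell$ under which the images of distinct inputs agree in at most $\epsilon\ell$ positions;
\item a systematic encoder $\{0,1\}^\ell\to\{0,1\}^{\ell'}$, with a decoder that corrects any $2\eta\ell'$ errors.
\end{enumerate}
\end{lemma}

Both are obtained by Forney's concatenation~\cite{Forney} of a Reed--Solomon code with a greedily chosen linear inner code of length $O(\log\ell)$. For (a), take both relative distances at least $1-\epsilon/3$, using a large fixed inner alphabet. Pad to length $\ell$. The resulting code has positive rate, and interleaving a constant number of copies accommodates $\ell$ input bits. For (b), take a binary inner code, and take both rates close to $1$ and both relative distances positive. Decode the inner blocks by exhaustive search and then decode the outer code.

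\subsection{Choice of parameters}

The constants are chosen in the following order. None depends on $n$.

{\bf Step 1:} Choose $\gamma$ with $R+2E_2<2\gamma<C$. Since $R/(2\gamma)+E_2/\gamma<1$, there are positive integers $m_0,m$ and a rational $\epsilon\in(0,1/3)$ such that, with $J:=m_0+m$,
\begin{equation}\label{eq:params}
\frac{(2m_0-1)\gamma}{(1+\epsilon)J}>R,\qquad\frac{(1-3\epsilon)m\gamma}{(1+\epsilon)J}>E_2 .
\end{equation}

{\bf Step 2:} Take $\Sigma_0$ and $\eta$ from Lemma~\ref{lem:outer}.

{\bf Step 3:} Apply Lemma~\ref{lem:inner} with $\Sigma:=\Sigma_0^{4Jh}$. As $b\to\infty$ we have $\theta=O(h)/F$. So we can fix $b$ with
\begin{equation}\label{eq:theta}
\theta\le1,\qquad 2\theta^{1-2\epsilon}\le F^{-(1-3\epsilon)}.
\end{equation}
The inner code and the map $g$ are now fixed finite tables.

Given $n$, let $\ell$ be the largest integer with $Jb\ell'\le n$. Since $h/b\ge\gamma$,
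\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\frac{h\ell}n\ge\frac{\gamma}{(1+\epsilon)J}.
\end{equation}

Use the labels \eqref{eq:label} with $d=2J\ell$. A label consists of $4Jh$ binary strings of length $\ell$. Applying Lemma~\ref{lem:outer}(a) to each of them gives a map
\[
\Omega:\F^{2d}\to\Sigma^\ell
\]
under which distinct labels agree in at most $\epsilon\ell$ positions. Interleaving $h$ copies of Lemma~\ref{lem:outer}(b) gives a systematic code $G:\F^\ell\to\F^{\ell'}$ that corrects $2\eta\ell'$ symbol errors. Its information symbols come first, and its decoder returns the zero word if it fails.

\subsection{The code}

The transmission has $J$ rounds, each consisting of $\ell'$ inner codewords. A round therefore carries two words of $\F^{\ell'}$, one in the first coordinates of the inner messages and one in the second. Any remaining channel uses carry a fixed letter.

\emph{Encoder for $a$.} Draw independent uniform seeds $S_0\in\F^{2m_0\ell}$ and $S_1,\ldots,S_m\in\F^\ell$. Split $S_0$ into $2m_0$ words of length $\ell$, encode each by $G$, and send them in $m_0$ preliminary rounds. Then run $m$ tagged rounds. In tagged round $j$, compute
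\[
(\omega_1,\ldots,\omega_\ell):=\Omega(\Lambda_a(U_{j-1})).
\]
The first coordinates carry $G(S_j)$. The second coordinate in position $i\le\ell$ is $g(\omega_i,S_{j,i})$, and in the other positions it is $0$.

\emph{Decoder for $a'$.} Apply the inner decoder to every block. Reading $\bot$ as $(0,0)$, decode $G$ in each round to get estimates $\hat S_0,\ldots,\hat S_m$. Put $\hat U_j:=(\hat S_0,\ldots,\hat S_j)$. For tagged round $j$, compute
\[
(\omega'_1,\ldots,\omega'_\ell):=\Omega(\Lambda_{a'}(\hat U_{j-1})).
\]
Say that position $i\le\ell$ \emph{passes} if the uncorrected output of the inner decoder there lies in $\Gamma_{\omega'_i}$. An output $\bot$ does not pass. Let $\cA_j$ be the event that at least $(1-\epsilon)\ell$ positions pass. The decoder accepts if $\cA_1,\ldots,\cA_m$ all occur.

Both parties know their $m$ evaluation points before they read the message. One pass computes all the labels, and every other step takes time $\poly(n)$. So the code is explicit and one-pass.

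\subsection{Analysis}

\emph{Type-I error.} Let $a'=a$, and suppose that each round contains at most $2\eta\ell'$ inner decoding errors. Then every seed is recovered, so the two parties compute the same labels. Every correctly decoded position passes. Since $2\eta\ell'\le\epsilon\ell$, the decoder accepts.

Given the seeds, the inner errors are independent, and each has probability at most $\eta$. Hoeffding's inequality gives
\[
\lambda_{a\not\to a}\le J\exp(-2\eta^2\ell').
\]
As $\ell'=\Theta(n)$, this is at most $2^{-nE_1}$ for some $E_1>0$ and all large $n$.

\emph{Type-II error.} Let $a'\ne a$. Let $\cH_j$ be generated by $U_j$ and the channel outputs up to the end of tagged round $j$. For $j=0$, these are the outputs of the preliminary rounds. Each round is decoded separately, so $\hat U_j$ and $\cA_j$ are $\cH_j$-measurable.

Condition on $\cH_{j-1}$, and suppose that the two labels for round $j$ differ. The words $\omega$ and $\omega'$ are then fixed, and they agree in at most $\epsilon\ell$ positions. The inner messages in positions $1,\ldots,\ell$ are independent, and the $i$-th is uniform on $\Gamma_{\omega_i}$. Since the channel is memoryless, the positions pass independently. By Lemma~\ref{lem:inner}, a position with $\omega_i\ne\omega'_i$ passes with probability at most $\theta$.

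The event $\cA_j$ requires at least $(1-2\epsilon)\ell$ such positions to pass. A union bound over subsets of positions, together with \eqref{eq:theta}, gives
\[
\bP(\cA_j\,|\,\cH_{j-1})\le2^\ell\theta^{(1-2\epsilon)\ell}\le F^{-(1-3\epsilon)\ell}=:\beta .
\]
Each $S_j$ with $j\ge1$ takes $F^\ell\ge1/\beta$ values. By \eqref{eq:params} and \eqref{eq:limit}, $k=\lceil2^{nR}\rceil\le F^{(2m_0-1)\ell}$ for large $n$. So $S_0$ takes at least $k/\beta$ values. Lemma~\ref{lem:chain} now gives
\[
\lambda_{a\to a'}\le(m+1)\,2^{-(1-3\epsilon)mh\ell}.
\]
By \eqref{eq:params} and \eqref{eq:limit}, this is at most $2^{-nE_2}$ for large $n$. This proves Theorem~\ref{thm:dmc}.

\section{Proof Of Theorem~\ref{thm:sym}}\label{sec:sym}

Splitting the transmission into rounds reduces the type-I exponent. On a symmetric channel we can instead send the whole chain in one linear codeword, because the confusions of a list decoder then act as shifts.

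{\bf Step 1: The decoding metric.} Choose $\rho>0$ and a rational $R'>R+2E_2$ with $E_1<E_0(\rho)-\rho R'$. Since $E_0(\rho)\le\rho\log q$, we have $R'<\log q$. For a function $\varphi$ from $\cY$ to the positive rationals, define
\[
\Phi(x,y):=\frac{\varphi((-x)\cdot y)}{\frac1q\sum_{x'}\varphi((-x')\cdot y)} .
\]
Then
\begin{equation}\label{eq:Phi}
\Phi(x+z,z\cdot y)=\Phi(x,y),\qquad\frac1q\sum_x\Phi(x,y)=1 .
\end{equation}
By symmetry,
\[
A:=\sum_yW(y|0)\Phi(0,y)^{-\rho}=\frac1q\sum_{x,y}W(y|x)\Phi(x,y)^{-\rho}.
\]
As $\varphi$ tends to $W(\cdot|0)^{1/(1+\rho)}$, the last expression tends to $2^{-E_0(\rho)}$. So we can fix $\varphi$ with $-\log A-\rho R'>E_1$. For vectors, put $\Phi(\vx,\vy):=\prod_i\Phi(x_i,y_i)$.

{\bf Step 2: The linear code.} Let $\nu:=\lfloor nR'/\log q\rfloor\le n$ and $N:=q^\nu$. Identify $\F_q^n$ with the field of size $q^n$, and regard $\F_q^\nu$ as a subspace. Each element $\alpha$ of this field defines a linear encoder $u\mapsto\alpha u$ and a list decoder
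\[
\cL_\alpha(\vy):=\{u\in\F_q^\nu:\Phi(\alpha u,\vy)\ge N\}.
\]
Fix $0<\epsilon<(R'-R)/2-E_2$. Fix rationals $\tilde W(y)\ge W(y|0)$ with $\sum_y\tilde W(y)\le2^\epsilon$, and put
\[
T(\alpha):=\sum_{\vy}\Big(\prod_i\tilde W(y_i)\Big)\,|\cL_\alpha(\vy)\setminus\{0\}| .
\]
If $\alpha$ is uniform and $u\ne0$, then $\alpha u$ is uniform. By \eqref{eq:Phi} and Markov's inequality, $\bP(u\in\cL_\alpha(\vy))\le1/N$ for every $\vy$. Hence the average of $T(\alpha)$ is at most $2^{n\epsilon}$. Take the first $\alpha$ that minimizes $T$. Exhaustive search finds it in time $2^{O(n)}$, which is polynomial in $k=\lceil2^{nR}\rceil$.

Let $p(z)$ be the probability that $z$ is in the list when the zero word is sent. Then
\begin{equation}\label{eq:list}
\sum_zp(z)\le1+2^{n\epsilon},\qquad 1-p(0)\le N^\rho A^n\le2^{-nE_1}.
\end{equation}
The second bound is Markov's inequality applied to $\Phi^{-\rho}$. When $\alpha u$ is sent, the output is distributed as $\alpha u$ acting coordinatewise on the output for the zero word. By \eqref{eq:Phi} and linearity, $u'$ is then in the list with probability $p(u'-u)$.

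{\bf Step 3: The ID code.} Take the sets $\cU_a$ of Proposition~\ref{prop:sets}. The encoder for $a$ sends $\alpha u$ for a uniform $u\in\cU_a$. The decoder for $a'$ accepts if $\cL_\alpha(\vy)$ meets $\cU_{a'}$. Both run in time $2^{O(n)}=\poly(k)$.

By \eqref{eq:list}, $\lambda_{a\not\to a}\le1-p(0)\le2^{-nE_1}$. For $a\ne a'$, the union bound, \eqref{eq:sets} and \eqref{eq:list} give
\begin{align*}
\lambda_{a\to a'}&\le\frac1{|\cU_a|}\sum_{u\in\cU_a}\sum_{u'\in\cU_{a'}}p(u'-u)
=\sum_zp(z)\frac{|(\cU_a+z)\cap\cU_{a'}|}{|\cU_a|}\\
&\le(1+2^{n\epsilon})\,2^{-n(R'-R)/2+o(n)}.
\end{align*}
This is at most $2^{-nE_2}$ for large $n$, which proves Theorem~\ref{thm:sym}.

\section{Proof Of Theorem~\ref{thm:perm}}\label{sec:perm}

\subsection{Proof of Theorem~\ref{thm:perm}(i) (achievability)}

We first describe a transmission code. For $\Pi^q$, the encoder chooses the counts of the first $q-1$ letters freely among the integers in $[0,n/q]$. The last letter fills the remaining positions. The counts are received without error.

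For $\Pi^W$ we use a grid of types, as in~\cite{Makur}. Choose $r$ input letters whose rows in $W$ are linearly independent. The counts of the first $r-1$ of them are multiples of $\lceil\sqrt n\rceil\lceil\log n\rceil$ in $[0,n/r]$, and the last fills the remaining positions. The decoder multiplies the output histogram by a fixed rational right inverse of the matrix of these $r$ rows, and rounds to the grid. Each estimated count is unbiased and is a sum of $n$ independent bounded terms. By Hoeffding's inequality, the maximum error probability is at most $2r\exp(-c'\log^2n)$ for some $c'>0$.

In both cases we can send $N=2^\nu$ messages in polynomial time, where $\nu=\kappa\log n-O(\log\log n)$. For large $n$ the error probability is at most $n^{-\mu}/2$. Apply Proposition~\ref{prop:sets} over $\F_2$ with
\[
k=\Big\lfloor\tfrac14\,n^{-2\mu}N\,2^{-2c\sqrt{\nu\log\nu}}\Big\rfloor=n^{\kappa-2\mu-o(1)}.
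\]
The right side of \eqref{eq:sets} is then at most $n^{-\mu}/2$. The encoder for $a$ transmits a uniform element of $\cU_a$. The decoder for $a'$ accepts if the decoded element lies in $\cU_{a'}$. A type-I error requires a transmission error. A type-II error requires either a transmission error or an element of $\cU_a\cap\cU_{a'}$. This proves part (i).

\subsection{Proof of Theorem~\ref{thm:perm}(ii) (converse)}

We use Alon's bound~\cite{Alon} in the following form. The Appendix gives its short proof.

\begin{lemma}\label{lem:alon}
Let $B$ be a real $M\times M$ matrix of rank at most $K$, with unit diagonal and with off-diagonal entries of absolute value at most $\delta\in(0,1/8]$. Then $\log M\le2\lceil16\delta^2K\rceil\log(1/\delta)$.
\end{lemma}

It suffices to find a nonnegative $M\times M$ matrix of rank $O(n^\kappa)$, whose diagonal entries are bounded below by a positive constant and whose other entries are $O(n^{-\mu})$. We can then divide each row by its diagonal entry and apply Lemma~\ref{lem:alon} with $\delta=\Theta(n^{-\mu})$.

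As observed in~\cite{SD1,SD2}, given its histogram $\vv$, the output is uniform on a type class whatever the input. So the decoder for $a'$ accepts with a probability $\psi_{a'}(\vv)$. Write $Q_a(\vt)$ for the probability that the encoder for $a$ uses type $\vt$.

For $\Pi^q$, the matrix $B_{aa'}:=\sum_{\vt}Q_a(\vt)\psi_{a'}(\vt)$ has the required properties, since there are $O(n^{q-1})$ types.

For $\Pi^W$, drop one coordinate of the histogram, so that $\vv\in\mathbb Z^D$ with $D=|\cY|-1$. Let $P_{\vt}$ be its law for input type $\vt$, with mean $\bar\vv_{\vt}$ and covariance $nH_{\vt}$. The histogram is a sum of $n$ independent vectors. Each takes every value among $0$ and the $D$ unit vectors with probability at least $\min_{x,y}W(y|x)>0$. So the eigenvalues of $H_{\vt}$ lie in a fixed compact subset of $(0,\infty)$. We have the local limit theorem
\begin{equation}\label{eq:llt}
n^{D/2}P_{\vt}(\vv)=\phi_{H_{\vt}}\big((\vv-\bar\vv_{\vt})/\sqrt n\big)+o(1)\quad\text{uniformly in }\vt,\vv,
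\end{equation}
where $\phi_H$ is the centered Gaussian density with covariance $H$.

To see the uniformity, note that the characteristic function of each summand has modulus at most $\exp(-c_0\|\xi\|^2)$ on $[-\pi,\pi]^D$, with $c_0>0$ depending only on $W$. Center the sum and put $\xi=\zeta/\sqrt n$. By Taylor expansion, its characteristic function is $\exp(-\zeta^{\mathsf T}H_{\vt}\zeta/2)+o(1)$, uniformly in $\vt$ and in bounded $\zeta$. It is also dominated by $\exp(-c_0\|\zeta\|^2)$. Fourier inversion gives \eqref{eq:llt}.

The means $\bar\vv_{\vt}$ lie in a set of diameter $O(n)$ in an affine space of dimension $r-1$. So we can choose $K=O(n^\kappa)$ of them as centers, with each $\bar\vv_{\vt}$ within distance $\sqrt n$ of a center, whose index we call $i(\vt)$. Let $\cB_i$ be the set of lattice points within distance $L\sqrt n$ of the $i$-th center. By Chebyshev's inequality, we can fix $L$ so that $P_{\vt}(\cB_{i(\vt)}^c)\le(1-\lambda_1)/2$ for all $\vt$. By \eqref{eq:llt}, there are constants $c_1,c_2>0$ such that, for large $n$,
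\[
c_1\le n^{D/2}P_{\vt}(\vv)\le c_2\qquad\text{for all }\vt\text{ and all }\vv\in\cB_{i(\vt)}.
\]
Define
\[
B_{aa'}:=\sum_{i=1}^K\Big(\sum_{\vt:\,i(\vt)=i}Q_a(\vt)\Big)\Big(n^{-D/2}\sum_{\vv\in\cB_i}\psi_{a'}(\vv)\Big).
\]
This matrix has rank at most $K$. The upper bound on $P_{\vt}$ gives $B_{aa}\ge(1-\lambda_1)/(2c_2)$. The lower bound gives $0\le B_{aa'}\le n^{-\mu}/c_1$ for $a\ne a'$. This proves part (ii).

\section{Conclusion}\label{sec:conclusion}

On every DMC, explicit one-pass ID codes achieve all positive pairs with $R+2E_2<C$, with exponentially small type-I error. On translation-symmetric DMCs, explicit codes also reach the type-I exponent of Ahlswede and Dueck. On noiseless permutation channels, and on noisy ones with a strictly positive rational matrix, they give the optimal power of $n$ in the message length for errors $n^{-\mu}$ with $0<\mu<\kappa/2$.

We leave two questions open. The first is whether explicit codes can reach the type-I exponent of Proposition~\ref{prop:AD}(a) on every DMC. The second is whether the factor $2^{c\sqrt{\nu\log\nu}}$ in \eqref{eq:sets} can be made polynomial in $\nu$.

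\appendices
\section{Proof of Lemma~\ref{lem:alon}}

The argument is that of~\cite{Alon}. Put $t:=\lceil16\delta^2K\rceil$, and let $B'$ be the entrywise $t$-th power of $B$. The rows of $B'$ lie in the span of the entrywise products of $t$ vectors from a basis of the row space of $B$. So the rank $K'$ of $B'$ satisfies
\[
K'\le\binom{K+t}{t}\le\big(3(1+K/t)\big)^t\le\Big(3+\frac{3}{16\delta^2}\Big)^t\le(4\delta^2)^{-t},
\]
where the last step uses $\delta\le1/8$. The squared trace of a real matrix is at most its rank times the sum of the squares of its entries. Hence
\[
M^2\le K'\big(M+M^2\delta^{2t}\big)\le K'M+M^2/4 .
\]
It follows that $M\le4K'/3\le\delta^{-2t}$, as claimed.

\end{document}
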